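# A SHORT EXISTENCE PROOF FOR NONLINEAR VOLTERRA INTEGRODIFFERENTIAL EVOLUTION INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Papageorgiou's existence theorem for Volterra integrodifferential evolution inclusions in a Gelfand triple with compact embeddings. The driving operator is monotone, hemicontinuous and $p$-coercive, with growth of order $p-1$ ($p\ge2$), and the kernel is bounded. The perturbation is graph measurable, has closed convex values and has a sequentially strong-weak closed graph in the state variable. The proof rests on the fact that the memory integral turns weak convergence into strong convergence in the dual space. Given the classical solvability of the unperturbed equation, it needs no derivative estimate, Aubin–Lions lemma, pseudomonotonicity, truncation or fixed point theorem. It also lets the perturbation grow with exponent $p-1$ instead of $2(p-1)/p$, and an example shows that $p-1$ cannot be increased. The same estimates give compactness of the solution set. Combined with the Bressan–Colombo and Schauder theorems, they also give existence for lower semicontinuous nonconvex perturbations.

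## 1. Introduction

The subject of this note is the main existence theorem of Papageorgiou [11, Theorem 3.1] for the problem

$$
\dot x(t)+A(t,x(t))\in\int_0^t k(t-s)F(s,x(s))\,ds\quad\text{a.e. on }T=[0,r],\qquad x(0)=x_0, \tag{$*$}
$$

in a Gelfand triple $X\hookrightarrow H\hookrightarrow X^*$ with compact embeddings. Here $A$ is monotone and coercive, $k$ is bounded and $F$ is convex valued. The full hypotheses are listed in section 3.

The proof in [11] estimates $x$ and $\dot x$, truncates $F$, and extracts convergent trajectories by the Aubin–Lions lemma. It then identifies the limit of $A(\cdot,x_n(\cdot))$ by pseudomonotonicity and applies the Kakutani–Ky Fan theorem in a weak topology. Eikmeier–Emmrich [3] follow the same plan for a related inclusion with memory. For inclusions without memory, see Hu–Papageorgiou [5] and Migórski [9]. A standard shortcut in that theory is to compare two trajectories by monotonicity. The resulting error term is again handled by the Aubin–Lions lemma, which requires the derivative estimate.

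Our observation is that $(*)$ needs no compactness theorem for trajectories. If the selectors $f_n$ converge weakly, their memory integrals converge weakly in $H$ *at each time*, hence strongly in $X^*$. The monotonicity inequality then gives uniform convergence of the trajectories, with a limit that is already known. So we only have to produce a bounded sequence of approximate selectors. A time delay and Gronwall's inequality do this.

The remaining ideas are classical. The delay is due to Tonelli [13]; Jakubowski–Kamenskii–Raynaud de Fitte [6], among others, use it for evolution inclusions. Our last step is the usual convergence argument for convex valued inclusions (see Aubin–Cellina [1]), which we write out. Drawing compactness from the forcing term is in the spirit of Gutman [4] and Schechter [12].

Section 2 fixes the notation and states the background results. Section 3 proves the existence theorem and then deduces its two companions [11, Theorems 3.2 and 3.3]. Section 4 shows that our growth exponent is optimal.

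## 2. Preliminaries

All spaces are real, and $T=[0,r]$ carries the Lebesgue $\sigma$-field and measure. Let $H$ be a separable Hilbert space and $X$ a separable reflexive Banach space, densely and compactly embedded in $H$. The adjoint embedding $H\hookrightarrow X^*$ is then compact as well.

We write $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$ for the norms of $X$, $H$, $X^*$. The duality $\langle\cdot,\cdot\rangle$ between $X^*$ and $X$ agrees on $H\times X$ with the inner product $(\cdot,\cdot)$. Fix $\beta>0$ with $|\cdot|\le\beta\|\cdot\|$ and $\|\cdot\|_*\le\beta|\cdot|$.

Let $2\le p<\infty$, $1/p+1/q=1$, and

$$W_{pq}(T)=\{x\in L^p(X):\dot x\in L^q(X^*)\}.$$

This reflexive Banach space embeds continuously in $C(T,H)$, and its elements satisfy

$$
\tfrac12|x(t)|^2-\tfrac12|x(0)|^2=\int_0^t\langle\dot x(s),x(s)\rangle\,ds,\qquad t\in T \tag{1}
$$

(see Zeidler [15, Proposition 23.23]).

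By $P_f(H)$ and $P_{fc}(H)$ we mean the nonempty closed, respectively nonempty closed convex, subsets of $H$. For $B\subseteq H$ put $|B|=\sup_{z\in B}|z|$. A multifunction is *graph measurable* if its graph lies in the product $\sigma$-field, where $H$ carries its Borel sets.

*Aumann's theorem* says that a graph measurable $G:T\to P_f(H)$ has a measurable selector. For such a $G$, the function $t\mapsto d(f(t),G(t))$ is also measurable whenever $f$ is. See Wagner [14] for both facts.

The following result is used only in the nonconvex case. A set $D\subseteq L^1(H)$ is *decomposable* if $\chi_Ef+\chi_{T\setminus E}h\in D$ for all $f,h\in D$ and all measurable $E\subseteq T$. By Bressan–Colombo [2], a lower semicontinuous (l.s.c.) multifunction from a separable metric space into the nonempty closed decomposable subsets of $L^1(H)$ has a continuous selector.

## 3. Existence theorems

Fix $x_0\in H$. A *solution* of $(*)$ is a function $x\in W_{pq}(T)$ with $x(0)=x_0$ such that, for some $f\in L^q(H)$ and almost all $t$,

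$$
f(t)\in F(t,x(t)),\qquad \dot x(t)+A(t,x(t))=Kf(t):=\int_0^tk(t-s)f(s)\,ds .
$$

Our assumptions are as follows. As usual, the conditions at a fixed time hold for all $t$ outside one null set.

**$H(A)$:** $A:T\times X\to X^*$ satisfies

1. $A(\cdot,x)$ is measurable for every $x$;
2. $A(t,\cdot)$ is monotone and hemicontinuous;
3. $\|A(t,x)\|_*\le c(1+\|x\|^{p-1})$, where $c>0$;
4. $\langle A(t,x),x\rangle\ge c_1\|x\|^p$, where $c_1>0$.

**$H(F)$:** $F:T\times H\to P_{fc}(H)$ satisfies

1. $F$ is graph measurable;
2. if $y_n\to y$ strongly, $w_n\to w$ weakly in $H$ and $w_n\in F(t,y_n)$, then $w\in F(t,y)$;
3. $|F(t,x)|\le a(t)+b|x|^{p-1}$, where $a\in L^q_+$ and $b>0$.

**$H(k)$:** $k\in L^\infty(T,\mathcal L(H))$.

These are the hypotheses of [11], except that $H(F)(3)$ appears there with the exponent $2/q$. Since $2/q=2(p-1)/p\le p-1$, we have $|x|^{2/q}\le1+|x|^{p-1}$. Thus the hypotheses of [11] imply ours.

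As in [11], we take the classical theorem on the unperturbed equation as known: *under $H(A)$, for each $g\in L^q(X^*)$ there is exactly one $x\in W_{pq}(T)$ with $\dot x(t)+A(t,x(t))=g(t)$ a.e. and $x(0)=x_0$.* See Lions [7, Chapter 2, §1] or Zeidler [15, Theorem 30.A]. This theorem does not use compactness of the embeddings.

**THEOREM 3.1.** *Under $H(A)$, $H(F)$ and $H(k)$, problem $(*)$ has a solution for every $x_0\in H$.*

*Proof.* **Step 1: the solution map.** For $f\in L^q(H)$, the function $Kf$ is measurable by Fubini's theorem, and Hölder's inequality gives

$$
\|Kf(t)\|_*^q\le\beta^q|Kf(t)|^q\le\beta^q\|k\|_\infty^q\,r^{q-1}\int_0^t|f|^q\,ds,\qquad t\in T. \tag{2}
$$

Let $Sf$ be the solution of the unperturbed equation with $g=Kf$, and put $Sf(t)=x_0$ for $t<0$. The map $S$ has three properties.

- **(a)** $\displaystyle\int_0^t\|Sf\|^p\,ds\le C_0+C_0\int_0^t\!\int_0^s|f|^q\,d\tau\,ds$, with $C_0$ independent of $f$ and $t\in T$.
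- **(b)** If $f=h$ a.e. on $[0,t]$, then $Sf=Sh$ on $[0,t]$.
- **(c)** If $f_n\to f$ weakly in $L^q(H)$, then $Sf_n\to Sf$ in $C(T,H)$.

Indeed, (1), coercivity and Young's inequality give

$$
\begin{aligned}
c_1\int_0^t\|Sf\|^p\,ds&\le\tfrac12|x_0|^2+\int_0^t\|Kf\|_*\|Sf\|\,ds\\
&\le\tfrac12|x_0|^2+\frac{c_1}{p}\int_0^t\|Sf\|^p\,ds+\frac{c_1^{1-q}}{q}\int_0^t\|Kf\|_*^q\,ds .
\end{aligned}
$$

Absorbing the middle term and using (2), we get (a). Next, (1) applied to $Sf-Sh$ and monotonicity give

$$
\tfrac12|Sf(t)-Sh(t)|^2\le\int_0^t\|Kf-Kh\|_*\,\|Sf-Sh\|\,ds,\qquad t\in T, \tag{3}
$$

which proves (b).

For (c), fix $t$. By (2), the linear map $f\mapsto Kf(t)$ is bounded from $L^q(H)$ into $H$. So $Kf_n(t)\to Kf(t)$ weakly in $H$, and therefore strongly in $X^*$. By (2) and bounded convergence, $Kf_n\to Kf$ in $L^q(X^*)$. By (a), the sequence $Sf_n$ is bounded in $L^p(X)$. Now (3) with $h=f_n$ and Hölder's inequality prove (c).

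**Step 2: the delayed problem.** Let $\delta_n=r/n$. We construct $f_n\in L^q(H)$ with

$$
f_n(t)\in F\bigl(t,Sf_n(t-\delta_n)\bigr)\quad\text{a.e. on }T. \tag{4}
$$

For $y\in C(T,H)$, the graph of $F(\cdot,y(\cdot))$ is the preimage of the graph of $F$ under the measurable map $(t,z)\mapsto(t,y(t),z)$. So $F(\cdot,y(\cdot))$ has a measurable selector, which lies in $L^q(H)$ by $H(F)(3)$.

Start from $h_0=0$. For $j=0,\dots,n-1$, let $h_{j+1}$ equal $h_j$ on $[0,j\delta_n]$ and a measurable selector of $t\mapsto F(t,Sh_j(t-\delta_n))$ on $(j\delta_n,r]$. Put $f_n=h_n$. For $t\in(j\delta_n,(j+1)\delta_n]$ we have $f_n(t)=h_{j+1}(t)$, while $Sf_n(t-\delta_n)=Sh_j(t-\delta_n)$ by (b). This is (4).

**Step 3: the bound.** Suppose that $f,h\in L^q(H)$, $0\le\delta\le r$ and $h(t)\in F(t,Sf(t-\delta))$ a.e. Since $(p-1)q=p$, hypothesis $H(F)(3)$ and (a) give

$$
\begin{aligned}
\int_0^t|h|^q\,ds&\le2^{q-1}\Bigl(\|a\|_q^q+b^qr|x_0|^p+b^q\beta^p\int_0^t\|Sf\|^p\,ds\Bigr)\\
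&\le C+C\int_0^t\!\int_0^s|f|^q\,d\tau\,ds,
\end{aligned} \tag{5}
$$

where $C>0$ depends only on the data. Take $h=f=f_n$ and $\delta=\delta_n$. Gronwall's inequality yields $\int_0^t|f_n|^q\,ds\le Ce^{Ct}$. Passing to a subsequence, we may therefore suppose that $f_n$ converges weakly in $L^q(H)$ to some $f$.

**Step 4: the limit.** Put $x=Sf$. It remains to show that $f(t)\in F(t,x(t))$ a.e. By (c) and the continuity of $x$,

$$
Sf_n(t-\delta_n)\to x(t)\quad\text{in }H\text{ for every }t\in T. \tag{6}
$$

By Mazur's lemma there are $g_n\in\operatorname{conv}\{f_m:m\ge n\}$ with $\|g_n-f\|_{L^q(H)}\le2^{-n}$. In particular $g_n\to f$ a.e. Discarding a null set, fix $t$ at which this convergence, $H(F)(2)$, $H(F)(3)$ and all the inclusions (4) hold.

The sequence $f_n(t)$ is bounded, by (4), (6) and $H(F)(3)$. Given $v\in H$, it therefore has a subsequence converging weakly to some $w$ with $(w,v)=\limsup_n(f_n(t),v)$. By (4), (6) and $H(F)(2)$, we have $w\in F(t,x(t))$. Hence

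$$
(f(t),v)=\lim_n(g_n(t),v)\le\limsup_n(f_n(t),v)=(w,v)\le\sup_{z\in F(t,x(t))}(z,v).
$$

This holds for every $v$, and $F(t,x(t))$ is closed and convex. By the separation theorem, $f(t)\in F(t,x(t))$. Q.E.D.

The same argument with no delay describes the solution set.

**THEOREM 3.2.** *Under $H(A)$, $H(F)$ and $H(k)$, the solutions of $(*)$ with a given $x_0\in H$ form a nonempty set that is compact in $C(T,H)$ and weakly compact in $W_{pq}(T)$.*

*Proof.* The set is nonempty by Theorem 3.1. Any sequence of solutions has the form $x_n=Sf_n$, where (4) holds with $\delta_n=0$. Steps 3 and 4 apply unchanged. Together with (c), they give a subsequence converging in $C(T,H)$ to a solution $x$.

By (a), $x_n$ is bounded in $L^p(X)$. By (2) and $H(A)(3)$, $\dot x_n=Kf_n-A(\cdot,x_n(\cdot))$ is bounded in $L^q(X^*)$. Since $W_{pq}(T)$ is reflexive and embeds continuously in $C(T,H)$, the subsequence also converges to $x$ weakly in $W_{pq}(T)$. The Eberlein–Šmulian theorem completes the proof. Q.E.D.

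*Remark.* In [11], compactness in $C(T,H)$ is deduced for $p=2$ and Hilbert $X$ from an embedding theorem of Nagy, which Migórski [8] later disproved. The proof above is independent of that statement.

We turn to nonconvex perturbations. Here we keep the idea, used in [11], of combining a continuous selector with Schauder's theorem. Property (c) and estimate (5) replace the truncation and the weak continuity argument.

**$H(F)_1$:** $F:T\times H\to P_f(H)$ satisfies $H(F)(1)$ and $H(F)(3)$, and $F(t,\cdot)$ is l.s.c.

**THEOREM 3.3.** *Under $H(A)$, $H(F)_1$ and $H(k)$, problem $(*)$ has a solution for every $x_0\in H$.*

*Proof.* For $y\in C(T,H)$, let $N(y)$ be the set of measurable $f$ with $f(t)\in F(t,y(t))$ a.e. It is a nonempty closed decomposable subset of $L^1(H)$. Its elements are dominated by the $L^q$ function $a+b\|y\|_{C(T,H)}^{p-1}$.

To see that $N$ is l.s.c., let $y_n\to y$ and $f\in N(y)$. The measurable functions $d_n(t)=d(f(t),F(t,y_n(t)))$ tend to $0$ a.e., because $F(t,\cdot)$ is l.s.c. Aumann's theorem gives $f_n\in N(y_n)$ with $|f_n-f|\le d_n+1/n$. By dominated convergence, $f_n\to f$ in $L^1(H)$, as required.

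Hence $N$ has a continuous selector $\sigma:C(T,H)\to L^1(H)$. By the domination above, $\sigma$ is also continuous into $L^q(H)$. By (c), the map $\sigma\circ S$ takes weakly convergent sequences in $L^q(H)$ to strongly convergent ones. As $L^q(H)$ is reflexive, this map is continuous and compact.

Estimate (5) used only the growth of $F$. With $\delta=0$, it shows that $\sigma\circ S$ maps the nonempty bounded closed convex set

$$
V=\Bigl\{f\in L^q(H):\int_0^t|f|^q\,ds\le Ce^{Ct}\ \text{ for all }t\in T\Bigr\}
$$

into itself. Schauder's theorem gives $f=\sigma(Sf)\in N(Sf)$, and then $Sf$ solves $(*)$. Q.E.D.

## 4. An example

The exponent $p-1$ in $H(F)(3)$ cannot be replaced by any $\gamma>p-1$. We show this by the test function method (see Mitidieri–Pohozaev [10]). Take

$$
X=H=\mathbb R,\quad A(t,x)=|x|^{p-2}x,\quad k=1,\quad x_0=0,\quad F(t,x)=\{\lambda+|x|^\gamma\},\quad\lambda>0.
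$$

All the hypotheses other than $H(F)(3)$ hold. Suppose that $x$ solves $(*)$. Put

$$
\mu=\frac{2\gamma}{\gamma-1},\qquad \nu=\frac{\gamma}{\gamma-p+1},\qquad m=\max\{\mu,\nu\},\qquad \phi(t)=(r-t)^m .
$$

Multiply the equation by $-\dot\phi$, integrate by parts, and apply Young's inequality to each of the two resulting terms on the right. This gives

$$
\begin{aligned}
\int_0^r(\lambda+|x|^\gamma)\phi\,dt&=\int_0^r\bigl(x\ddot\phi-|x|^{p-2}x\dot\phi\bigr)\,dt\\
&\le\int_0^r|x|^\gamma\phi\,dt+M\int_0^r\bigl((r-t)^{m-\mu}+(r-t)^{m-\nu}\bigr)\,dt,
\end{aligned}
$$

where $M$ depends only on $p$ and $\gamma$. So $\lambda$ is bounded by a constant depending only on $p$, $\gamma$ and $r$. For larger $\lambda$, problem $(*)$ has no solution on $T$.
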